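# Exact approximation ratios of a leaf-removal algorithm for bipartite $z$-matching on uncorrelated random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $z$-matching of a bipartite graph uses each out-vertex at most once and each in-vertex at most $z$ times. Zhao's local algorithm builds one by alternating generalized leaf removal with a greedy step at an out-vertex of smallest degree. We determine how much this algorithm can lose on large uncorrelated random bipartite graphs, that is, on configuration models whose degree distributions have finite means. For $d$-regular or diluted $d$-regular out-degrees ($d\ge2$), its worst ratio to the optimum, over all $z$ and all in-degree distributions, is exactly $1-(1-1/d)^d+(1-1/d)^{2d-1}$. This equals $7/8$ for $d=2$. The corresponding ratio over all Poisson out-degree distributions is $1-e^{-1}+e^{-2}$. When both distributions are arbitrary, the worst ratio is exactly $3/4$ for each fixed $z\ge1$. Each constant is proved as a guarantee and is approached by explicit ensembles with only two in-degrees.

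## I. Introduction

Many fast algorithms for optimization on sparse graphs have two ingredients: reductions, which never lose optimality, and guesses, which are made when no reduction applies. On random graphs, percolation theory describes the reductions. It does not by itself give the cost of the guesses.

The standard example is the matching algorithm of Karp and Sipser [1], which removes leaves and guesses an edge when only a core remains [2]. It is asymptotically optimal on Erdős–Rényi graphs [1,3], and it has been analysed for prescribed degrees in [4,5]. For general degree distributions the core need not have an almost perfect matching [6], and the algorithm can be suboptimal on block models [7]. On arbitrary bipartite graphs of maximum degree $\Delta$, with adversarial tie-breaking, its ratio is $\Delta/(2\Delta-2)$, which tends to $1/2$ [8].

For the $z$-matching problem [9], Zhao [10] generalized leaf removal to bipartite graphs with capacities (GLRB). He combined it with a minimum-degree heuristic and tested the resulting algorithm on uncorrelated graphs with diluted regular, Poisson and power-law degrees. The optimum on these graphs is known rigorously [11,12]. For the algorithm, the only guarantee we know of that covers all degree distributions is the factor $1/2$ shared by every maximal $z$-matching.

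Here we find the exact worst case of this algorithm on uncorrelated graphs with finite mean degrees, in the limit of large size. Our contributions are the following.

1. For regular, diluted regular and Poisson out-degrees, we obtain in closed form the worst ratio over all $z$ and all in-degree distributions.
2. With no restriction on either distribution, we show that the worst ratio is $3/4$ for every $z$, including ordinary matching.
3. We construct ensembles approaching these constants. In them almost every out-vertex can be matched.
4. We show that the four cavity probabilities of [10] have time-dependent versions that remain meaningful during the heuristic steps. This is the basis of all our proofs.

Our use of clocks on half-edges follows the spirit of [13,14]. The comparison equation (9) below is a form of the online greedy equation of Noiry, Sentenac and Perchet [15]. The benefit of giving priority to low degrees, which underlies Lemma 2, was proved for an online model by Aamand, Chen and Indyk [16].

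Section II defines the ensembles and the algorithm. Section III states the theorems and proves the guarantees. Section IV gives the extremal ensembles, and Section V concludes. Three appendices contain the technical proofs.

## II. Model

Let $P_+$ and $P_-$ be out- and in-degree distributions with finite positive means $c$ and $c_-$. Take degree sequences with $n$ out-vertices and $M$ half-edges on each side, whose empirical distributions and means converge to those of $P_\pm$. Pair the half-edges uniformly at random, counting parallel edges in the degrees.

Convergence of the means gives *uniform integrability*: any $\eta n$ vertices carry at most $o_\eta(1)n$ half-edges, where $o_\eta(1)\to0$ as $\eta\to0$. In particular, all degrees are $o(n)$.

Put $Q_-(k)=kP_-(k)/c_-$ and
$$
f(x)=\sum_kP_+(k)x^k,\qquad G(x)=\sum_kQ_-(k)\Pr[\mathrm{Bin}(k-1,x)\ge z].\tag{1}
$$
Let $K(\tau)$, $0<\tau<1$, be the nondecreasing quantile function of $P_+$. Then $f(x)=\int_0^1x^{K(\tau)}d\tau$, with $0^0=1$.

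An in-vertex $j$ has current degree $k_j$ and residual capacity $z_j$, initially $z$. Matching an edge $(i,j)$ deletes all edges of the out-vertex $i$ and lowers $z_j$ by one. If $z_j$ becomes zero, all edges of $j$ are deleted too. An *out-leaf* is an out-vertex of degree one, and an *in-leaf* is an in-vertex with $1\le k_j\le z_j$. The algorithm repeats the following until no edge remains.

- **In-move.** If there is an in-leaf, match one of its edges.
- **Out-move.** Otherwise, take an out-vertex of smallest positive degree and match a uniformly random edge at it.

Ties are broken at random. An out-move at degree one belongs to GLRB, and any other out-move is the heuristic step on a core. This is therefore the algorithm of [10], with one heuristic step at a time and with one particular order inside GLRB. Appendix A shows that this order affects neither the cores nor the size of the output.

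We write $A$ for the size of the output and $A^*$ for the maximum size of a $z$-matching. An unmatched out-vertex of degree zero is *lost*. Error terms $o(\cdot)$ hold in probability as $n\to\infty$, and "whp" means with probability tending to one.

## III. Theory

### A. Exact ratios

For integers $d\ge2$, define
$$
r_d=1-\Big(1-\frac1d\Big)^{d}+\Big(1-\frac1d\Big)^{2d-1},\qquad r_\infty=1-\frac1e+\frac1{e^2}.\tag{2}
$$
Thus $r_2=7/8$, $r_3=203/243$ and $r_\infty\approx0.767$.

**Theorem 1.** *Fix $d\in\{2,3,\dots,\infty\}$. Let $P_+$ be $\mathrm{Bin}(d,c/d)$ with $0<c\le d$, or Poisson with mean $c$ if $d=\infty$.*

*(a) For every $z$ and $P_-$, we have $A\ge r_dA^*-o(n)$.*

*(b) For every $r>r_d$ there are $z$, $c$ and a distribution $P_-$ on two degrees such that $A\le rA^*$ whp. For finite $d$ one can take $c=d$.*

**Theorem 2.** *Fix $z\ge1$.*

*(a) For all $P_+$ and $P_-$, we have $A\ge\frac34A^*-o(n)$.*

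*(b) For every $r>3/4$ there are $P_+$ and $P_-$, each on two degrees, such that $A\le rA^*$ whp.*

Parts (a) are proved in this section and parts (b) in Section IV.

### B. Analytical framework for the optimum and the algorithm

We use Theorem 1 of Leconte, Lelarge and Massoulié [12], with unit edge capacities. It applies to graphs converging locally to a bipartite Galton–Watson tree, as ours do in probability. It states that $A^*/n$ tends to the infimum $y^*$ of
$$
1-f(\beta)+\frac{cz}{c_-}\sum_kP_-(k)\Pr[\mathrm{Bin}(k,\alpha)\ge z+1]
$$
over the solutions of $\alpha=f'(\beta)/c$, $\beta=G(\alpha)$. We need the equivalent form
$$
y^*=\min_{0\le h\le1}F(h),\qquad F(h)=1-f(h)+X(h),\qquad X(h)=c\int_0^1(h-G(x))_+\,dx.\tag{3}
$$

To obtain it, note that the last term of the first formula equals $c\int_0^\alpha x\,dG(x)=X(G(\alpha))$, as one checks by differentiating in $\alpha$. It remains to see that $F$ has a minimizer at a fixed point. Since $f'\le c$, the function $F$ is nondecreasing on $[G(1),1]$. This settles the case $G\equiv0$. Otherwise $G'>0$ on $(0,1)$, and the derivative of $F(G(\alpha))$ has the sign of $\alpha-f'(G(\alpha))/c$. This expression is nonpositive at $0$ and nonnegative at $1$, so it vanishes at any minimizer.

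We now expose the pairing as the algorithm runs. There are four kinds of step, each of which pairs and removes two half-edges.

- An *$a$-step* pairs the half-edge selected in an out-move.
- A *$b$-step* pairs another half-edge of the out-vertex just matched.
- A *$u$-step* pairs a remaining half-edge of an in-vertex of capacity zero.
- A *$v$-step* pairs the half-edge selected in an in-move.

In each step the partner is uniform among the free half-edges of the opposite side. An out-move at degree $k$ consists of an $a$-step, then $k-1$ $b$-steps, then possibly some $u$-steps. An in-move consists of a $v$-step followed by $b$-steps.

Introduce clocks $(a,b,u,v)$, initially $(0,1,0,1)$. If $m$ edges remain before a step, the clock of that step is updated by
$$
a\mapsto a+\frac{b-a}m,\qquad b\mapsto b-\frac{b-a}m,\qquad u\mapsto u+\frac{v-u}m,\qquad v\mapsto v-\frac{v-u}m.\tag{4}
$$
The quantities $a,1-b,u,1-v$ play the roles of $\alpha^+,\beta^+,\beta^-,\alpha^-$ in [10]. By induction,
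$$
m=M(b-a)(v-u).\tag{5}
$$
So an $a$- or $b$-step has length $1/[M(v-u)]$, and a $u$- or $v$-step has length $1/[M(b-a)]$. All these lengths are at least $1/M$.

Fix $\varepsilon>0$, and let $T$ be the first time between moves at which $m\le\varepsilon M$. A move has $o(n)$ steps. Hence, up to $T$, both $b-a$ and $v-u$ exceed $\varepsilon/2$, and one move changes the clocks by $o(1)$.

Let $Ln$ be the current number of lost vertices, and put $\rho_h=(h-u)/(v-u)$. The symbol $\sum_{\rm out}$ denotes a sum over past out-moves. In it, $\rho_h$ and the degree $k$ of the selected vertex are taken at the start of the move.

**Lemma 1.** *Uniformly up to time $T$,*
$$
u=G(a)+o(1),\qquad v\ge G(b)-o(1),\tag{6}
$$
*and $v=G(b)+o(1)$ during out-moves. Between moves, uniformly also in $h\in[u,v]$,*
$$
\frac1n\sum_{i\ {\rm unmatched}}\rho_h^{k_i}+\frac1n\sum_{\rm out}\rho_h^k=f(h)+o(1),\tag{7}
$$
*where the first sum runs over unmatched out-vertices, with their current degrees.*

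The proof is in Appendix B. When $h$ is the current value of $u$, only lost vertices contribute to the first sum, so
$$
L=f(h)-Y+o(1),\qquad Y=\frac1n\sum_{\rm out}\rho_h^k.\tag{8}
$$

Next we compare the algorithm with a greedy pass through the out-vertices in a fixed order. Take either $f_\tau=f$ (random order) or $f_\tau(x)=x^{K(\tau)}$ (increasing degree). Let $\bar a$ solve
$$
c\,\bar a'(\tau)=\frac{1-f_\tau(g(\tau))}{1-g(\tau)},\qquad g=G(\bar a),\qquad\bar a(0)=0.\tag{9}
$$
At $g=1$ the quotient is read as $f_\tau'(1)$. It is always at most $f_\tau'(1)$, whose integral is $c$. Peano's theorem, applied on each interval where $f_\tau$ is constant, therefore gives a solution $\bar a:[0,1]\to[0,1]$. The function $g$ is continuous and nondecreasing.

**Lemma 2.** *For either order, uniformly up to time $T$,*
$$
L\le\int_0^1f_\tau(\min\{g(\tau),u\})\,d\tau+o(1).\tag{10}
$$

The proof is in Appendix C. To connect (10) with the optimum, substitute $x=\bar a(\tau)$ in (3). For $h\le g(1)$ this gives
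$$
X(h)=\int_0^1(h-g)_+\frac{1-f_\tau(g)}{1-g}\,d\tau.\tag{11}
$$
Finally, for $0\le g\le h\le1$, $h>0$ and an integer $k\ge0$, comparing geometric sums gives
$$
(h-g)\frac{1-g^k}{1-g}\le(h-g)\sum_{i<k}(g/h)^i=h\big[1-(g/h)^k\big].\tag{12}
$$

At most $\varepsilon M$ out-vertices still have an edge at time $T$, so $A\ge(1-L)n-\varepsilon M$. Since $\varepsilon$ is arbitrary, a guarantee $r$ follows once we show $1-L\ge ry^*-o(1)$ at time $T$.

### C. Binomial and Poisson out-degrees

We prove Theorem 1(a). Define
$$
p_\lambda=1-\lambda/d,\qquad q_\lambda=p_\lambda^d,\qquad t_\lambda=p_\lambda^{d-1},
$$
with $p_\lambda=1$ and $q_\lambda=t_\lambda=e^{-\lambda}$ when $d=\infty$. Then $f(h)=q_\lambda$ for $\lambda=c(1-h)$. Put $\delta=1-r_d=q_1(1-t_1)$.

At time $T$, let $\Gamma=y^*-(1-L)$. Since $y^*\le1$, we have $\Gamma\le L$. We must show that
$$
\Gamma-\delta y^*=(1-\delta)\Gamma+\delta L-\delta\le o(1).\tag{13}
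$$
We use the random order in (9) and distinguish two cases.

**Case 1: $c(1-\min\{g(1),u\})\ge1$.** Let $h=\min\{g(1),u\}$ and $\lambda=c(1-h)$. Apply (12) with $k=d$ to the images of $g$ and $h$ under $x\mapsto1-c(1-x)/d$. For Poisson degrees, let $d\to\infty$ in the resulting inequality. With (10) and (11) we get
$$
t_\lambda X(h)\le q_\lambda-\int_0^1f(\min\{g,h\})\,d\tau\le q_\lambda-L+o(1).
$$
The first inequality is trivial if $p_\lambda=0$. By (3), $\Gamma\le L-q_\lambda+X(h)$. Therefore
$$
t_\lambda\Gamma+(1-t_\lambda)L\le p_\lambda t_\lambda(1-t_\lambda)+o(1)\le\delta+o(1),
$$
because $p_\lambda\le p_1$ and $t_\lambda\le t_1\le1/2$. Since $1-t_\lambda\ge\delta$ and $L\ge\Gamma$, this implies (13).

**Case 2: otherwise.** Now take $h=u$, so that $\lambda=c(1-h)\in(0,1)$. This is the case in which the in-leaf rule matters. Write $\rho=\rho_h$ and $X=X(h)$. We have
$$
X=\frac1n\sum_{\rm out}\rho+o(1),\qquad c\int_0^1(G-h)_+\ge V-o(1),\qquad V:=\frac1n\sum_{\rm out}(k-1)(1-\rho).\tag{14}
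$$

For the first relation, an $a$-step sweeps an interval of length $1/[M(v-u)]$ on which $G=u+o(1)$. Beyond the final value of $a$ we have $G\ge h-o(1)$. For the second, each $b$-step of an out-move sweeps an interval of that same length on which $G=v+o(1)$.

Put $x=y^*-1+q_\lambda$ and $U_\lambda=\lambda-1+q_\lambda$. By (8), $\Gamma=x-Y+o(1)$. We use three upper bounds on $y^*$, namely $1$, $F(h)$ and
$$
F(1)=\lambda+X-c\int_0^1(G-h)_+.
$$
They give, respectively,
$$
x\le q_\lambda,\qquad x\le X,\qquad V\le U_\lambda+X-x+o(1).\tag{15}
$$

For $\mu\in(0,1]$ set $B_\mu=1-q_\mu-\mu t_\mu$. For $1\le k\le d$ and $0\le\rho\le1$ we claim
$$
\rho-\rho^k\le B_\mu\rho+q_\mu(k-1)(1-\rho).\tag{16}
$$
This is clear for $\rho=0$. Otherwise let $s=(k-1)(1-\rho)/\rho$ and $\psi(s)=(1+s/(d-1))^{-(d-1)}$, read as $e^{-s}$ for $d=\infty$. Since $(1+s/j)^{-j}$ is nonincreasing in $j$, we have $\rho^{k-1}\ge\psi(s)$. The convex function $\psi$ lies above its tangent at the point where $\psi=t_\mu$, and this tangent is $1-B_\mu-q_\mu s$. Multiplying by $\rho$ proves (16).

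Sum (16) over the out-moves. Vertices of degree above $d$ contribute $o(n)$, so
$$
X-Y\le B_\mu X+q_\mu V+o(1).
$$
Insert (15), and use $B_\mu+q_\mu\le1$ to discard the multiple of $X-x$. This gives $\Gamma\le B_\mu x+q_\mu U_\lambda+o(1)$. Thus, uniformly in $\mu$,
$$
\Gamma-\delta y^*\le(B_\mu-\delta)x+q_\mu U_\lambda-\delta(1-q_\lambda)+o(1).\tag{17}
$$

Two elementary facts allow us to choose $\mu$:
$$
q_\mu(B_\mu+U_\mu)=\mu q_\mu(1-t_\mu)\le\delta\quad(0<\mu\le1),\qquad B_1\ge\delta.\tag{18}
$$
For the first, Bernoulli's inequality gives $1-t_\mu\le(1-1/d)\mu$, and hence $p_\mu+t_\mu\ge1$. The logarithmic derivative of $\mu q_\mu(1-t_\mu)$ is then at least
$$
\frac1\mu-\frac1{p_\mu}+\frac{t_\mu}{\mu p_\mu}\ge\frac{p_\mu+t_\mu-1}{p_\mu}\ge0,
$$
so its maximum is the value $\delta$ at $\mu=1$. The second fact is equivalent to $(1-t_1)(1-q_1)\ge q_1$. For $d\le4$ this follows from $t_1\le1/2$ and $q_1\le1/3$. For $d\ge5$ it follows from $t_1\le0.41$ and $q_1\le0.37$.

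If $B_\lambda\ge\delta$, take $\mu=\lambda$ in (17). Then $x\le q_\lambda$ and (18) give (13).

If $B_\lambda<\delta$, choose $\mu\in(\lambda,1]$ with $B_\mu=\delta$. Then (18) says $q_\mu U_\mu\le\delta(1-q_\mu)$. The ratio $U_\lambda/(1-q_\lambda)=\lambda/(1-q_\lambda)-1$ is nondecreasing in $\lambda$, because $1-q_\lambda$ is concave and vanishes at zero. Hence $q_\mu U_\lambda\le\delta(1-q_\lambda)$, and (17) again gives (13). ∎

### D. Arbitrary out-degrees

We prove Theorem 2(a), using the increasing-degree order in (9). Put $\xi(\tau)=g(\tau)^{K(\tau)}$ and $\ell=\int_0^1\xi$. Lemma 2 gives $L\le\ell+o(1)$, so it suffices to find $h$ with $F(h)\le\frac43(1-\ell)$.

Choose $s\in[0,1]$ maximizing $\int_0^s(\xi-\frac14)$, and let $h=g(s)$. We claim that
$$
1-F(h)\ge\frac43\int_0^s\Big(\xi-\frac14\Big)d\tau.\tag{19}
$$
By the choice of $s$, the right side is at least $\frac43(\ell-\frac14)$. So (19) finishes the proof.

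If $h=0$, then $1-F(0)=f(0)\ge\int_0^s\xi$, and (19) follows from $\xi\le1$.

If $h>0$, put $\zeta(\tau)=h^{K(\tau)}$. On $[0,s]$ we have $0\le\xi\le\zeta\le1$, and (11) and (12) give
$$
1-F(h)\ge\int_0^s\Big(\zeta-1+\frac\xi\zeta\Big)d\tau.
$$
With $w=(1/\zeta-4/3)_+$, the integrand satisfies
$$
\zeta-1+\frac\xi\zeta\ge\Big(\frac43+w\Big)\Big(\xi-\frac14\Big).
$$
Indeed, for $\zeta\le3/4$ the difference is $(2\zeta-1)^2/(4\zeta)$. For $\zeta>3/4$ it is affine in $\xi$, with values $\zeta-2/3$ at $\xi=0$ and $(1-\zeta)/3$ at $\xi=\zeta$.

The weight $w$ is nonnegative and nondecreasing in $\tau$. The choice of $s$ gives $\int_\tau^s\xi\ge(s-\tau)/4$ for every $\tau\le s$. Integrating over the level sets of $w$ yields $\int_0^sw\xi\ge\frac14\int_0^sw$, and both sides are finite because $w\xi\le1$. This proves (19). ∎

## IV. Results on extremal ensembles

Both constructions have *heavy* in-vertices of large degree and *light* ones of smaller degree. A good solution reserves the heavy vertices for out-vertices with no light neighbor. The algorithm fills them before it can recognize those out-vertices.

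### A. Regular and Poisson out-degrees

**Proposition 3.** *Let $P_+(0)=0$, $h,t\in(0,1)$ and $\theta>0$. There are $z$ and a distribution $P_-$ on two degrees such that whp*
$$
\frac An\le1-\int_t^1h^{K}d\tau+\theta,\qquad
\frac{A^*}n\ge\min\Big\{1,\ 1-f(h)+th,\ t+(1-h)\int_t^1K\,d\tau\Big\}-\theta.\tag{20}
$$

*Proof.* Put
$$
a_0=\frac tc,\qquad b_0=1-\frac1c\int_0^t(K-1)\,d\tau=\frac1c\Big(t+\int_t^1K\,d\tau\Big),
$$
and fix $a_1\in(a_0,b_0)$. Let $Q_-$ have mass $h$ at $\lceil z/a_0\rceil$ and mass $1-h$ at $\lceil z/a_1\rceil$. As $z\to\infty$, the law of large numbers shows that $G$ tends to $0$ below $a_0$, to $h$ between $a_0$ and $a_1$, and to $1$ above $a_1$.

Consequently $F(x)$ converges uniformly to $1-f(x)+t\min\{x,h\}+ca_1(x-h)_+$. This function is concave on $[0,h]$ and on $[h,1]$, so its minimum is at $0$, $h$ or $1$. Taking $a_1$ close to $b_0$ gives the bound on $A^*$.

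For the algorithm, take $\eta$ small. Take $z$ so large that $G(a_0-\eta)$, $|G(a_0+\eta)-h|$ and $1-G(a_1+\eta)$ are all below $\eta$. Stop after the first move at which $a\ge a_0+\eta$ or $b\le a_1+\eta$. Until then, (6) gives $v\ge1-\eta$ and $u\le h+\eta$ whp. By (5), time $T$ is not reached if $\varepsilon$ is small.

Call the period with $a\le a_0-\eta$ *early*. In it $u\le\eta$. Every step has length at least $1/M$, so there are $O(\eta n)$ in-moves, $O(\eta n)$ early $u$-steps and $O(\eta n)$ out-moves that are not early. These constants do not depend on $z$.

Early $a$- and $b$-steps have length $(1+O(\eta))/M$, so there are at most $(t+O(\eta))n$ early out-moves. Out-vertices not hit by a $u$- or $v$-step keep their initial degrees and are selected in increasing order of degree. Thus, with $O(\eta n)$ exceptions, every move is an early out-move at one of the $tn$ vertices of lowest initial degree, with that degree intact.

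By uniform integrability, the exceptional moves contain $o_\eta(1)n$ $b$-steps, each of length $O(1/M)$. The other moves contain at most $n\int_0^t(K-1)+o(n)$ of them. Hence $b\ge b_0-o_\eta(1)>a_1+\eta$.

The run therefore stops with $a\ge a_0+\eta$ and $u=h+O(\eta)$. Apply (8) at this time. For early moves $\rho=h+O(\eta)$, so $Y\le\int_0^th^K+o_\eta(1)$. It follows that $L\ge\int_t^1h^K-o_\eta(1)$. Lost vertices stay unmatched, which proves the bound on $A$. ∎

*Proof of Theorem 1(b).* For finite $d$, take $K\equiv d$, $h=1-1/d$ and $t=h^{d-1}$. All three entries of the minimum in (20) equal $1$, while $1-(1-t)h^d=r_d$.

For Poisson degrees with mean $c$, discard the isolated out-vertices, which changes neither $A$ nor $A^*$. Take $h=1-1/c$ and $t=1/e$, and let $c\to\infty$. Then $K/c\to1$ in $L^1$. So the minimum tends to $1$, and $1-\int_t^1h^K$ tends to $r_\infty$. ∎

For $d=2$ the in-degrees are $4z$ and slightly more than $4z/3$, each carrying half of the edges. A quarter of the out-vertices have two heavy neighbors, and for large $z$ the algorithm loses about half of these.

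### B. Arbitrary out-degrees at fixed $z$

We prove Theorem 2(b). A few out-vertices of very large degree now keep the light vertices from becoming in-leaves. Let
$$
P_+(d)=1-1/d,\qquad P_+(D)=1/d,\qquad h_*=2^{-1/d}.
$$
Let $Q_-$ have mass $h_*$ at $\lceil2zc\rceil$ and mass $1-h_*$ at $\lceil\sqrt c\,\rceil$, where $c=d-1+D/d$.

Fix an integer $s\ge1$. We take limits in the order $n\to\infty$, $D\to\infty$, $d\to\infty$, $\eta\to0$, and write $o_*(1)$ for errors vanishing in this iterated limit. As $D\to\infty$,
$$
G(x/c)\to h_*\Phi(x),\qquad\Phi(x)=\Pr[\mathrm{Poisson}(2zx)\ge z],
$$
locally uniformly. Note that $\int_0^\infty(1-\Phi)=1/2$.

**The optimum.** We bound $F$ on three ranges, using $f(h)\le h^d$.

- For $h\le1-\eta$, we have $F(h)\ge1-(1-\eta)^d$.
- For $1-\eta\le h\le h_*^{1-\eta}$, we have $f(h)\le2^{\eta-1}$ and $X(h)\ge X(1-\eta)\ge\frac12-o_*(1)$.
- For $h\ge h_*^{1-\eta}>h_*$, we have $X(h)\ge X(h_*^{1-\eta})\to\infty$ as $D\to\infty$.

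Hence $y^*=1-o_*(1)$.

**The algorithm.** Stop after the first move at which $a\ge\sqrt d/c$, or $b\le1/2$, or no out-vertex of initial degree $d$ has an edge. Until then, (6) gives
$$
1-v\le e^{-\Omega(\sqrt c)},\qquad v-u\ge(1-h_*)/2
$$
for large $D$. So $T$ is not reached if $\varepsilon$ is small.

There are at most $Me^{-\Omega(\sqrt c)}$ in-moves, and every out-move has degree at most $d$. The number of $b$-steps is therefore at most $dn+DMe^{-\Omega(\sqrt c)}+o(n)$. It follows that $b\to1$ as $D\to\infty$, which excludes the second stopping condition. From the length of an $a$-step, the number of out-moves is at most
$$
n\int_0^{\sqrt d}(1-h_*\Phi(x))\,dx+o_*(1)n=\Big(\frac12+o_*(1)\Big)n.\tag{21}
$$
If the third condition stops the run, then $A\le(\frac12+o_*(1))n$ and we are done.

Otherwise, let $h$ be the final value of $u$. It tends to $h_*\Phi(\sqrt d)$ as $n\to\infty$ and then $D\to\infty$. Since $1-\Phi(\sqrt d)$ is exponentially small in $\sqrt d$,
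$$
f(h)=\tfrac12+o_*(1),\qquad f(h^s)=2^{-s}+o_*(1).
$$
Restricting the integral in (21) to $\{\Phi\ge1-2\eta\}$ shows that only $o_*(1)n$ out-moves start with $u>1-\eta$.

For any other out-move, put $x=(1-h)/(1-u)$, which is of order $1/d$ at fixed $\eta$. Up to errors vanishing as $D\to\infty$, we have $\rho_h=1-x$ and $\rho_{h^s}\ge1-sx$. Hence $\rho_h^{s+1}\le\rho_{h^s}$ when $d$, and then $D$, are large.

Apply (7) at level $h^s$ just after the last of these moves. It bounds the sum of $\rho_h^{(s+1)k}$ over them by $(2^{-s}+o_*(1))n$. Hölder's inequality and (21) now give
$$
Y\le(1/2)^{s/(s+1)}(2^{-s})^{1/(s+1)}+o_*(1)=4^{-s/(s+1)}+o_*(1).
$$
By (8), $A/n\le\frac12+4^{-s/(s+1)}+o_*(1)$. Taking $s$ large completes the proof. ∎

### C. Comparison with Zhao's estimate

The estimate in [10] adds to the edges matched by the first GLRB stage the smaller of two numbers: the out-vertices of the core, and its residual capacity. Every leaf move agrees with some maximum $z$-matching, by reassigning one out-vertex and displacing at most one other. Evaluated on an instance, the estimate therefore lies between $A^*$ and $n$.

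In the ensembles proving Theorems 1(b) and 2(b), $A^*/n$ is arbitrarily close to $1$. The estimate is thus almost exact there, and the loss comes from the heuristic steps on the core.

## V. Conclusion

On uncorrelated random bipartite graphs with finite mean degrees, the output of the local algorithm of [10] can be improved asymptotically by a factor of at most $4/3$, and this is sharp for every $z$. For binomial or Poisson out-degrees, the sharp factor over all $z$ is $1/r_d$. This room can be used without leaving linear time, since a bounded number of phases of shortest augmenting paths reaches any fixed ratio below one [17].

Our examples for $r_d$ let $z$ grow. We have not determined the exact ratio for binomial or Poisson out-degrees at a fixed $z$. It would also be interesting to know the ratio when the heuristic chooses the neighbor by its degree and residual capacity.

## Appendix A: The order of leaf moves

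A *leaf move* matches the edge of an out-leaf or an edge of an in-leaf. Each GLRB rule of [10] is a sequence of leaf moves. Call two residual graphs equivalent if they have the same edges and the same values of $\min\{z_j,k_j\}$. Equivalent graphs admit the same leaf moves, with equivalent results.

Consider leaf moves on distinct edges $(i,j)$ and $(i',j')$.

- If $i=i'$, then $j$ and $j'$ are in-leaves. Both moves delete just the edges of $i$, with equivalent results.
- If $i\ne i'$, $j=j'$ and $z_j=1$, then $i$ and $i'$ are out-leaves. Both moves delete just the edges of $j$.
- In every other case, each move remains a leaf move after the other, and they commute.

By induction on the number of edges, all maximal sequences of leaf moves have the same length and equivalent results. In a core, every non-isolated in-vertex has $k_j>z_j$, so equivalent cores have the same capacities. This supplements the uniqueness of the core's vertex set shown in [10].

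## Appendix B: Proof of Lemma 1

Fix $\Delta$, and let $N_\Delta$ be the number of half-edges at vertices of initial degree above $\Delta$. Uniform integrability gives $\limsup_nN_\Delta/n\to0$ as $\Delta\to\infty$. Implied constants below may depend on $\Delta$ and $\varepsilon$.

**In-vertices.** Fix $x\in[0,1]$. To an in-vertex with $k$ free half-edges and residual capacity $r$, assign
$$
\pi_{k,r}=\frac{k!}{(b-a)^k}\sum_{0\le i<\min\{k,r\}}\frac{(x-a)^i(b-x)^{k-1-i}}{i!\,(k-1-i)!}.
$$
For $k\le\Delta$, these functions and their first two derivatives are bounded up to time $T$. Differentiation gives
$$
(b-a)\partial_a\pi_{k,r}=k(\pi_{k,r}-\pi_{k-1,r-1}),\qquad-(b-a)\partial_b\pi_{k,r}=k(\pi_{k,r}-\pi_{k-1,r}).
$$
Let $S=\sum_j\pi_{k_j,z_j}-Mv$, where the sum is over in-vertices of initial degree at most $\Delta$.

An $a$-step hits a given in-vertex with probability $k/m$ and changes its state to $(k-1,r-1)$. By the first identity, the motion of $a$ cancels this change in expectation, to first order. So the increment of $S$ is $O(1)$ and has conditional mean $O(1/n)$. The second identity gives the same conclusion for a $b$-step.

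A $u$-step leaves $S$ unchanged, because $\pi_{k,0}=0$. For an in-leaf, $\pi_{k,r}=k/(b-a)$, so a $v$-step lowers both this term and $Mv$ by $1/(b-a)$. The $v$-steps at omitted vertices change $S$ by at most $2N_\Delta/\varepsilon$ in total.

By the Azuma–Hoeffding inequality, all other changes sum to $o(n)$, uniformly in time. This is also uniform in $x$, by a finite grid, since $S/n$ is Lipschitz in $x$.

For $x\in[a,b]$ we have
$$
\pi_{k,r}=\frac k{b-a}\Pr\Big[\mathrm{Bin}\Big(k-1,\frac{x-a}{b-a}\Big)<r\Big].
$$
So restoring the omitted vertices changes $S$ by at most $2N_\Delta/\varepsilon$. With all vertices included, the initial value of $S$ is $-MG(x)+o(n)$. Letting $\Delta\to\infty$ gives
$$
\frac1M\sum_j\pi_{k_j,z_j}=v-G(x)+o(1)\qquad(a\le x\le b).
$$

Between moves, every in-vertex with an edge has positive capacity. At $x=a$ the left side is then $m/[M(b-a)]=v-u$, so $u=G(a)+o(1)$. At $x=b$ the left side is nonnegative, and it vanishes when there is no in-leaf, as at the start of an out-move. These statements extend to times inside a move, because $G$ is uniformly continuous.

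**Out-vertices.** Fix $h\in[0,1]$, and restrict both sums in (7) to vertices of initial degree at most $\Delta$. An $a$-step transfers one term from the first sum to the second. A $b$-step changes nothing.

A $u$-step replaces a term $\rho_h^k$ by $\rho_h^{k-1}$ with probability $k/m$, and changes $\rho_h$ by $-(1-\rho_h)/m+O(n^{-2})$. A $v$-step deletes that term with probability $k/m$, and changes $\rho_h$ by $\rho_h/m+O(n^{-2})$. In both cases the first-order expected changes cancel.

The total thus has increments $O(1)$ with conditional mean $O(1/n)$. As before, it changes by $o(n)$, uniformly in time and in $h$. For $h\in[u,v]$ every term lies in $[0,1]$, so the omitted vertices contribute at most $N_\Delta$. The full initial total is $nf(h)+o(n)$. Letting $\Delta\to\infty$ proves (7). ∎

## Appendix C: Proof of Lemma 2

Let $nC_j$ count the unmatched out-vertices with at most $j$ free half-edges, so that $C_0=L$. Put $\sigma=\max\{\tau\in[0,1]:\bar a(\tau)\le a\}$ and
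$$
D_j=\int_0^\sigma f_\tau(g(\tau))\,d\tau+\int_\sigma^1\sum_{k\le j}\frac{(v-u)^k}{k!}f_\tau^{(k)}(u)\,d\tau.
$$
Then $D_j\ge D_0$. Initially $f_\tau\equiv1$ for $\tau<\sigma$, so $D_j=\sum_{k\le j}P_+(k)=C_j+o(1)$. Fix $\Delta$ and consider $j\le\Delta$. A $b$-step changes neither $C_j$ nor $D_j$.

**The $u$- and $v$-steps.** Define
$$
(\mathcal Ux)_j=(j+1)(x_{j+1}-x_j),\qquad(\mathcal Vx)_j=\sum_{k<j}(x_k-x_j).
$$
A vertex of degree $k$ is hit with probability $k/m$. Hence the expected increment of $C$ is $\mathcal UC/m$ in a $u$-step and $\mathcal VC/m$ in a $v$-step.

Differentiation gives $(v-u)\partial_uD=\mathcal UD$ and $-(v-u)\partial_vD=\mathcal VD$. So the increments of $D$ are $\mathcal UD/m$ and $\mathcal VD/m$, up to $O(n^{-2})$. The derivatives involved are bounded because $u\le1-\varepsilon/2$.

**The $a$-steps.** Since the selected vertex has smallest positive degree, $C_j$ falls by $1/n$ whenever $C_j>C_0$. Otherwise it is unchanged.

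On the interval swept by $\sigma$, Lemma 1 gives $g=u+o(1)$. The integral of $\bar a'$ over this interval is at most $1/[M(v-u)]$. By convexity and (9), for $0\le x\le1$,
$$
f_\tau(x)-f_\tau(g)\le(x-g)_+\,c\,\bar a'(\tau).
$$
The sum in the definition of $D_j$ is at most $f_\tau(v)$, and it equals $f_\tau(u)$ for $j=0$. Therefore $D_j$ falls by at most $(1+o(1))/n$, and $D_0$ falls by at most $o(1/n)$.

**Comparison.** Let $W_j$ be the sum of the centered increments of $C_j$ in $u$- and $v$-steps. By Azuma–Hoeffding, whp $|W_j|\le\eta:=n^{-1/3}$ throughout, for all $j\le\Delta$. Set
$$
e_j=C_j-D_j-W_j+2\eta\,\mathbf 1_{j=0},\qquad H=\max_{j\le\Delta}e_j.
$$

In an $a$-step, $e_0$ rises by at most $o(1/n)$, and so does each $e_j$ with $C_j>C_0$. If $C_j=C_0$, then $e_j\le e_0$ after the step, because $D_j\ge D_0$. Thus $H$ rises by at most $o(1/n)$.

In a $u$- or $v$-step, each new $e_j$ is a convex combination of the old $e_0,\dots,e_\Delta$, up to $O(\eta/n)$. The one exception is $e_\Delta$ in a $u$-step. There $D_\Delta$ does not decrease, so $e_\Delta$ rises by at most
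$$
\frac{(\Delta+1)(C_{\Delta+1}-C_\Delta)}m\le\frac{N_\Delta}{nm}.
$$

Summing over at most $M$ steps gives $H\le2N_\Delta/(\varepsilon n)+o(1)$. Letting $\Delta\to\infty$ yields $L\le D_0+o(1)$.

Finally, $g\le G(a)$ before $\sigma$ and $g\ge G(a)$ after it. We have $G(a)=u+o(1)$, and the Lipschitz constants $f_\tau'(1)$ have integral $c$. Hence $D_0$ equals the integral in (10), up to $o(1)$. ∎
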